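\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\sinit}{s_{\mathrm{init}}}
\newcommand{\omu}{\overline{\mu}}
\newcommand{\umu}{\underline{\mu}}
\newcommand{\Gap}{\mathrm{Gap}}

\title{A Short Regret Proof for Policy Optimization\\ with Aggregate Bandit Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider adversarial episodic MDPs in which the learner is told only the
sum of its losses in each episode. \citet{LM25} proved that policy
optimization has, with high probability, regret
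$\tilde O(H^2\sqrt{SAK}+H^3\sqrt K)$ under known dynamics and
$\tilde O(H^3S\sqrt{AK}+H^4S^3A)$ under unknown dynamics, for $K$ episodes of
length $H$ with $S$ states and $A$ actions. We give a short proof of both
theorems, for the same algorithms and parameters. It rests on one fact: the
reciprocal of the probability of an action, times the exponential of a
cumulative Bellman residual, is a supermartingale. Under known dynamics the
only outside tools are Hoeffding's lemma and Markov's inequality. Under
unknown dynamics we add Bernstein's inequality, and we prove the required
bound on the transition error by a monotonicity argument.
\end{abstract}

\section{Introduction}

A learning agent is often graded once, when its task is over, with no
indication of which decision was at fault. Online MDPs with aggregate bandit
feedback model this situation. The losses change arbitrarily between episodes,
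and the learner sees its trajectory and a single number, the total loss along
it.

\citet{Cohen21} obtained the first $\sqrt K$ regret bound for this problem.
\citet{LM25} then showed that exponential weights at every state, combined
with an exploration bonus, is optimal up to logarithms when the dynamics are
known and $SA\ge H^2$. They also extended the method to unknown dynamics. Their
proof, modeled on that of \citet{Luo21}, bounds the regret on
\emph{estimated} losses and then returns to the true losses. This produces four
terms. Three concentration arguments are needed to control them: one for the
learner's estimated loss, one for the comparator's, and one for the squared
estimates.

We show that the passage through the estimated regret can be omitted. A single
conditional expectation, computed from the update rule, replaces the regret
bound for exponential weights together with all three concentration arguments.

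\paragraph{Summary of Contributions.}
\begin{itemize}
\item We prove the known-dynamics theorem of \citet[Theorem~1]{LM25} from two
short lemmas, with explicit constants (Theorem~\ref{thm:known}).
\item The same two lemmas give their unknown-dynamics theorem
(Theorem~\ref{thm:unknown}). The original proof imports a bound on occupancy
confidence intervals from \citet{Jin20}. We give a short proof of that bound
too (Lemmas~\ref{lem:gap} and~\ref{lem:good}).
\item Nothing is lost in the logarithmic factors or the lower-order terms, and
the proof also covers adaptive adversaries.
\end{itemize}
Table~\ref{tab:compare} lists the ingredients of the two proofs.

\paragraph{Overview of techniques.}
If $\pi^{k+1}(a)\propto\pi^k(a)e^{-\eta g(a)}$, then
\[
\frac{\pi^k(a)}{\pi^{k+1}(a)}=\sum_{a'}\pi^k(a')\,e^{\eta(g(a)-g(a'))}.
\]
The random normalizing constant is now in the numerator, so the expectation can
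be taken term by term. Each term involves two actions, of which at most one is
played, and is bounded using $e^y\le1/(1-y)$. The ratios telescope over $k$ to
a number that is at least $1/A$. Markov's inequality therefore gives a
high-probability bound directly in terms of the true losses.

\begin{table}[t]
\centering\small
\caption{Ingredients of the two proofs. Markov's inequality and union bounds
are not listed.}
\label{tab:compare}
\medskip
\begin{tabular}{|p{0.26\textwidth}|p{0.36\textwidth}|p{0.27\textwidth}|}
\hline
 & \citet{LM25} & This paper\\ \hline\hline
Tail arguments for the loss estimates & three & one\\ \hline
Quoted results, known dynamics & value difference lemma; regret bound for
exponential weights; Freedman's inequality; Lemma~A.2 of \citet{Luo21}
& Hoeffding's lemma\\ \hline
Further quoted results, unknown dynamics & Lemmas~2 and~4 of \citet{Jin20}
& Bernstein's inequality\\ \hline
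\end{tabular}
\end{table}

\subsection{Related work}

\paragraph{Aggregate bandit feedback}
has since been treated with other algorithms. \citet{Ito25} obtain
best-of-both-worlds guarantees, in expectation, by optimizing over occupancy
measures. \citet{Levy26} obtain $\tilde O(H^{13/4}\sqrt{SAK})$ under unknown
dynamics. This is better in $S$ and worse in $H$ than the leading term of
Theorem~\ref{thm:unknown}, and it requires an analysis of policy drift within
nested blocks of episodes. The algorithms in the present paper are entirely due
to \citet{LM25}. So is the observation that the loss incurred before step $h$
cancels when two actions at step $h$ are compared.

\paragraph{Policy optimization with bonuses}
in the form used here goes back to \citet{Luo21}. For semi-bandit feedback,
\citet{Li26} and \citet{Schlisselberg26} recently improved its dependence on
the horizon. Both bound the regret on estimated losses or rewards, and then
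treat the estimation errors of the learner and of the comparator separately.
Our final telescoping step is the calculation behind the value difference lemma
\citep{EvenDar09}.

\paragraph{Supermartingales for bandit algorithms}
are classical. \citet{Neu15} bounded the exponential moment of the implicit
exploration estimator of \citet{Kocak14}, and combined this with the usual
regret bound for exponential weights. Lemma~\ref{lem:pair} is a version of his
bound for a difference of two estimators. The reciprocal of the probability of
the best arm has been used as a potential for a policy gradient method in
stochastic bandits \citep{Denisov20}. We do not know of an earlier use of the
reciprocal in place of the bias and regret decomposition in adversarial
problems.

\paragraph{Occupancy confidence intervals}
were bounded by \citet[Lemma~4]{Jin20}, who expand the difference of two
occupancy measures twice and estimate the resulting double sums. We instead
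enclose the transition function between two unnormalized kernels. The other
ingredients of that argument are familiar: an $\ell_1$ simulation inequality,
as in \citet{Rosenberg19}, and the use of $(1+1/H)^H\le e$, as in
\citet{Azar17}.

\begin{remark}
Several of these papers count the states of all $H$ layers together. We quote
their bounds after replacing their number of states by $HS$.
\end{remark}

\section{Preliminaries}

The MDP has $S$ states, $A\ge2$ actions, horizon $H$, initial state $\sinit$
and transition probabilities $p_h(s'\mid s,a)$. For a function $f$ on states,
let $(p_hf)(s,a)=\sum_{s'}p_h(s'\mid s,a)f(s')$. A policy $\pi$ chooses action
$a$ in state $s$ at step $h$ with probability $\pi_h(a\mid s)$. We write
$\mu^\pi_h(s)$ for the probability that it is in $s$ at step $h$, and
$\mu^\pi_h(s,a)=\mu^\pi_h(s)\pi_h(a\mid s)$. Thus
$\sum_{h,s,a}\mu_h^\pi(s,a)=H$. Its expected loss under a loss function $\ell$
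is $V^\pi(\ell)=\sum_{h,s,a}\mu^\pi_h(s,a)\ell_h(s,a)$.

\paragraph{Learning protocol and feedback.}
In episode $k$ the learner picks $\pi^k$ and the adversary picks losses
$\ell^k_h(s,a)\in[0,1]$. Both choices may depend on earlier episodes. The
learner runs $\pi^k$ and sees its trajectory $(s^k_h,a^k_h)_h$ together with
$L^k=\sum_{h=1}^H\ell^k_h(s^k_h,a^k_h)$. (The transition after step $H$ affects
nothing below, so we may treat it as observed.) The regret is
\[
R_K=\max_\pi\sum_{k=1}^K\bigl(V^{\pi^k}(\ell^k)-V^\pi(\ell^k)\bigr).
\]
We put $\mu^k=\mu^{\pi^k}$. The value functions of episode $k$ are given by
$V^k_{H+1}=0$ and
\[
Q^k_h=\ell^k_h+p_hV^k_{h+1},\qquad
V^k_h(s)=\sum_a\pi^k_h(a\mid s)Q^k_h(s,a),
\]
so that $V^k_1(\sinit)=V^{\pi^k}(\ell^k)$.

\paragraph{Candidate transitions.}
Before episode $k$ the learner has a set
$\calP^k=\prod_{h,s,a}\calP^k_h(s,a)$ of transition functions. Each factor is a
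nonempty closed set of distributions over states. Let $\omu^k_h(s)$ and
$\umu^k_h(s)$ be the largest and smallest probability, over transition
functions in $\calP^k$, that $\pi^k$ is in $s$ at step $h$. Multiplying by
$\pi^k_h(a\mid s)$ defines $\omu^k_h(s,a)$ and $\umu^k_h(s,a)$. Set
\[
\Gap_k=\sum_{h,s}\bigl(\omu^k_h(s)-\umu^k_h(s)\bigr).
\]
Under known dynamics $\calP^k=\{p\}$, so $\omu^k=\umu^k=\mu^k$ and $\Gap_k=0$.

\paragraph{Additional notation.}
Fix $\delta\in(0,1)$ and let $\iota=\log(10HSAK/\delta)$. The learning rate is
$\eta>0$, and throughout $\gamma=2\eta H$. The expectation $\E_k$ is
conditional on the first $k-1$ episodes and on $\ell^1,\dots,\ell^k$. We use
Hoeffding's lemma \citep{BLM13}: if $X$ lies in an interval of length $r$, then
$\E e^{\eta X}\le\exp(\eta\E X+\eta^2r^2/8)$.

\section{Comparing Two Actions}

Let $\I^k_h(s,a)$ be the indicator of $(s^k_h,a^k_h)=(s,a)$. The loss estimator
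of \citet{LM25}, and the quantity from which their bonus is built, are
\begin{equation}\label{eq:def}
\hat U^k_h(s,a)=\frac{L^k\,\I^k_h(s,a)}{\omu^k_h(s,a)+\gamma},\qquad
\beta^k_h(s,a)=H\,\frac{3\gamma+\omu^k_h(s,a)-\umu^k_h(s,a)}
{\omu^k_h(s,a)+\gamma}\in[0,3H].
\end{equation}
The next lemma is all that we need to know about the estimator.

\begin{lemma}\label{lem:pair}
Fix $k,h,s$ and omit them from the notation. If $p\in\calP^k$, then for all
actions $a,a'$,
\[
\E_k\,e^{\eta(\hat U(a)-\hat U(a'))}\le e^{\eta(Q(a)-Q(a')+\beta(a'))}.
\]
\end{lemma}

\begin{proof}
The case $a=a'$ is trivial. Otherwise at most one of $\I(a),\I(a')$ is nonzero.
Since $0\le\eta L\le\gamma/2$, the number $y=\eta(\hat U(a)-\hat U(a'))$ is at
most $1/2$, and
\begin{align}
e^y\le1+\frac{y}{1-y}
&=1+\frac{\eta L\,\I(a)}{\omu(a)+\gamma-\eta L}
   -\frac{\eta L\,\I(a')}{\omu(a')+\gamma+\eta L}\notag\\
&\le1+\frac{\eta L\,\I(a)}{\omu(a)+\gamma/2}
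   -\frac{\eta L\,\I(a')}{\omu(a')+3\gamma/2}.\label{eq:pointwise}
\end{align}
Let $W$ be the expected loss of the first $h-1$ steps given $s^k_h=s$, with
$W=0$ if this event has probability zero. Given $s^k_h=s$, the action $a^k_h$
is independent of those steps. Hence, for every action,
\[
\E_k[L\,\I(\cdot)]=\mu(\cdot)U(\cdot),\qquad\text{where }U=W+Q\in[0,H].
\]
Because $\umu\le\mu\le\omu$, we have
\[
\frac{\mu\,U}{\omu+\gamma/2}\le U,\qquad
\frac{\mu\,U}{\omu+3\gamma/2}
=U-U\,\frac{3\gamma/2+\omu-\mu}{\omu+3\gamma/2}\ge U-\beta.
\]
Taking expectations in \eqref{eq:pointwise} gives
$\E_ke^y\le1+\eta(U(a)-U(a')+\beta(a'))$. Here $W$ cancels, and $1+z\le e^z$
finishes the proof.
\end{proof}

\section{Known Dynamics}

With $\calP^k=\{p\}$, Algorithm~\ref{alg} is Algorithm~1 of \citet{LM25}. We
state and analyze it for general $\calP^k$, so that nothing has to be repeated
in Section~\ref{sec:unknown}.

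\begin{algorithm}[ht]
\caption{The policy optimization method of \citet{LM25}}
\label{alg}
\begin{algorithmic}
\STATE Start from the uniform policy $\pi^1$.
\FOR{$k=1,\dots,K$}
\STATE Run $\pi^k$, observe $L^k$, and form $\hat U^k$ and $\beta^k$ by
\eqref{eq:def}.
\STATE Set $C^k_{H+1}=0$. For $h=H,\dots,1$ and all $s,a$, compute
\begin{align*}
b^k_h(s)&=\textstyle\sum_{a'}\pi^k_h(a'\mid s)\,\beta^k_h(s,a'),\\
B^k_h(s,a)&=b^k_h(s)+\max_{p'\in\calP^k}(p'_hC^k_{h+1})(s,a),\\
C^k_h(s)&=\textstyle\sum_{a'}\pi^k_h(a'\mid s)\,B^k_h(s,a').
\end{align*}
\STATE Update $\pi^{k+1}_h(a\mid s)\propto\pi^k_h(a\mid s)
\exp\bigl(-\eta(\hat U^k_h(s,a)-B^k_h(s,a))\bigr)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:known}
Let $\calP^k=\{p\}$ for all $k$. For any $\eta>0$ and $\gamma=2\eta H$,
Algorithm~\ref{alg} satisfies, with probability at least $1-\delta$,
\[
R_K\le\frac H\eta\log\frac{HSA^2}{\delta}+2\eta H^5K+6\eta H^3SAK.
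\]
For $\eta=\theta/(H\sqrt{SAK}+H^2\sqrt K)$, the right side is at most
$(2\iota/\theta+6\theta)\,(H^2\sqrt{SAK}+H^3\sqrt K)$.
\end{theorem}

The choice $\theta=1$ gives Theorem~1 of \citet{LM25}. The choice
$\theta=\sqrt{\log(HSAK/\delta)}$ gives the sharper form in their appendix,
$O(H^2\sqrt{SAK\iota}+H^3\sqrt{K\iota})$.

For the proof, let $F^k=V^k-C^k$ be the learner's value after the bonus is
subtracted, and let
\[
D^k_h(s,a)=F^k_h(s)-\ell^k_h(s,a)-(p_hF^k_{h+1})(s,a)
\]
be its Bellman residual in the true MDP. None of $\calP^k$, $B^k$ and $D^k$
depends on the trajectory of episode $k$, so they are constants under $\E_k$.

\begin{lemma}\label{lem:ratio}
If $p\in\calP^k$, then for all $h,s,a$,
\[
\E_k\left[\frac{\pi^k_h(a\mid s)}{\pi^{k+1}_h(a\mid s)}\right]
\le\exp\bigl(-\eta D^k_h(s,a)+2\eta^2H^4\bigr).
\]
\end{lemma}

\begin{proof}
Omit $k,h,s$ where possible, and put $X=B+\beta-Q$. By the update rule and
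Lemma~\ref{lem:pair},
\[
\E_k\left[\frac{\pi^k(a)}{\pi^{k+1}(a)}\right]
=\sum_{a'}\pi^k(a')\,e^{\eta(B(a')-B(a))}\,
 \E_k\,e^{\eta(\hat U(a)-\hat U(a'))}
\le e^{\eta(Q(a)-B(a))}\sum_{a'}\pi^k(a')\,e^{\eta X(a')}.
\]
Under $a'\sim\pi^k$, the mean of $X(a')$ is $C+b-V=b-F$. Every local bonus lies
in $[0,3H]$, so $0\le B-b\le3H(H-1)$. Thus $X-b$ lies in $[-H,3H^2]$, an
interval of length at most $4H^2$. By Hoeffding's lemma, the right side above
is at most
\[
\exp\bigl(\eta\,(Q(a)-B(a)+b-F)+2\eta^2H^4\bigr).
\]
Finally, $Q(a)=\ell(a)+(p_hV_{h+1})(s,a)$, and
$B(a)-b\ge(p_hC_{h+1})(s,a)$ because $p\in\calP^k$. Therefore
$Q(a)-B(a)+b-F\le-D(a)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:known}]
Let $\mathcal E$ be the event that $p\in\calP^k$ for all $k$. We show, for
arbitrary candidate sets, that outside an event of probability at most
$\delta$, the event $\mathcal E$ implies
\begin{equation}\label{eq:general}
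R_K\le\frac H\eta\log\frac{HSA^2}{\delta}+2\eta H^5K+6\eta H^3SAK
+H\sum_{k=1}^K\Gap_k.
\end{equation}

Fix $h,s,a$. By Lemma~\ref{lem:ratio}, the $k$th factor of
\[
M=\prod_{k=1}^K\I\{p\in\calP^k\}\,
\frac{\pi^k_h(a\mid s)}{\pi^{k+1}_h(a\mid s)}\,
e^{\eta D^k_h(s,a)-2\eta^2H^4}
\]
has mean at most $1$ under $\E_k$, so $\E M\le1$. By Markov's inequality and a
union bound, with probability at least $1-\delta$ we have $M\le HSA/\delta$ for
all $h,s,a$. The ratios in $M$ multiply to
$\pi^1_h(a\mid s)/\pi^{K+1}_h(a\mid s)\ge1/A$. On $\mathcal E$, taking
logarithms therefore gives
\begin{equation}\label{eq:residual}
\sum_{k=1}^KD^k_h(s,a)\le
\Delta:=\frac1\eta\log\frac{HSA^2}{\delta}+2\eta H^4K
\qquad\text{for all }h,s,a.
\end{equation}

Now let $\pi$ be any policy. Since
$\sum_{s,a}\mu^\pi_h(s,a)p_h(s'\mid s,a)=\mu^\pi_{h+1}(s')$, the residuals
telescope over $h$:
\[
\sum_{h,s,a}\mu^\pi_h(s,a)D^k_h(s,a)
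=F^k_1(\sinit)-V^\pi(\ell^k)
=V^{\pi^k}(\ell^k)-V^\pi(\ell^k)-C^k_1(\sinit).
\]
Summing over $k$ and using \eqref{eq:residual} yields
$R_K\le H\Delta+\sum_kC^k_1(\sinit)$.

The rows that attain the maxima in the definition of $B^k$ form a member of the
product set $\calP^k$. The number $C^k_1(\sinit)$ is the expected sum of $b^k$
when $\pi^k$ is run under that member. Hence, by \eqref{eq:def},
\[
C^k_1(\sinit)\le\sum_{h,s,a}\omu^k_h(s,a)\,\beta^k_h(s,a)
\le3\gamma H^2SA+H\,\Gap_k.
\]
As $\gamma=2\eta H$, this proves \eqref{eq:general}.

Under known dynamics $\mathcal E$ always holds and $\Gap_k=0$, which gives the
first claim. The second follows from $\log(HSA^2/\delta)\le2\iota$ and
$2H^5K+6H^3SAK\le6H(H\sqrt{SAK}+H^2\sqrt K)^2$.
\end{proof}

\section{Unknown Dynamics}\label{sec:unknown}

Let $n^k_h(s,a)$ count the visits to $(s,a)$ at step $h$ before episode $k$,
and let $n^k_h(s,a,s')$ count those followed by $s'$. Put
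\[
\bar p^k_h(s'\mid s,a)=\frac{n^k_h(s,a,s')}{n^k_h(s,a)\vee1},\qquad
x^k_h(s,a)=\frac{\iota}{n^k_h(s,a)\vee1},\qquad
N_k=\sum_{h,s,a}\mu^k_h(s,a)\,x^k_h(s,a).
\]
Take $\calP^k$ to be the set of transition functions $p'$ that satisfy, in every
entry $(h,s,a,s')$,
\begin{equation}\label{eq:conf}
|p'-\bar p^k|\le4\sqrt{\bar p^k x^k}+10x^k.
\end{equation}
Each factor $\calP^k_h(s,a)$ contains the empirical distribution, or is the
whole simplex if $n^k_h(s,a)=0$. With these sets, Algorithm~\ref{alg} is
Algorithm~2 of \citet{LM25}; our $b^k$ is their $\tilde b^k+\bar b^k$.

\begin{theorem}\label{thm:unknown}
Let $\eta=\theta/(H\sqrt{SAK}+H^2\sqrt K)$ with $1\le\theta\le\sqrt\iota$, and
let $\gamma=2\eta H$. With the sets \eqref{eq:conf}, Algorithm~\ref{alg}
satisfies, with probability at least $1-\delta$,
\[
R_K=O\bigl(H^3S\sqrt{AK}\,\iota+H^4S^3A\,\iota^2\bigr).
\]
\end{theorem}

This covers both Theorem~2 of \citet{LM25} and its restatement in their
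appendix. In view of \eqref{eq:general}, we have to bound $\Gap_k$. The
difficulty is that different states attain $\omu^k_h(s)$ at different members
of $\calP^k$. If rows are not required to sum to one, however, a single kernel
serves all states, up to a small error.

\begin{lemma}\label{lem:gap}
If $p\in\calP^k$, then $\Gap_k\le16e\,H\sqrt{HSN_k}+168e\,H^2S^2N_k$.
\end{lemma}

\begin{proof}
Omit $k$, and read operations on kernels entrywise. For any nonnegative kernel
$q$, define
\[
\nu^q_1(s)=\I\{s=\sinit\},\qquad
\nu^q_{h+1}(s')=\sum_{s,a}\nu^q_h(s)\,\pi_h(a\mid s)\,q_h(s'\mid s,a).
\]
Then $\nu^q$ is nondecreasing in $q$, and $\nu^p=\mu$. Suppose that
$0\le q\le(1+1/H)p$, so that $\nu^q\le e\mu$, and let $p'$ be any transition
function. In the recursion, write
$\nu^q_hq_h-\nu^{p'}_hp'_h=\nu^q_h(q_h-p'_h)+(\nu^q_h-\nu^{p'}_h)p'_h$. The rows
of $p'$ sum to one, so induction on $h$ gives
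\begin{equation}\label{eq:sim}
\|\nu^q_h-\nu^{p'}_h\|_1\le
e\sum_{j<h}\sum_{s,a}\mu_j(s,a)\,
\|q_j(\cdot\mid s,a)-p'_j(\cdot\mid s,a)\|_1.
\end{equation}

Since $p$ satisfies \eqref{eq:conf}, we have
$(\sqrt{\bar p}-2\sqrt x)^2\le p+14x$, and so
$\sqrt{\bar p}\le\sqrt p+6\sqrt x$. Hence every $p'\in\calP$ satisfies
\[
|p'-p|\le8\sqrt{px}+68x\le u+84Hx,\qquad
\text{where }u=\min\{8\sqrt{px},\,p/H\}.
\]
The second inequality uses $8\sqrt{px}\le p/H+16Hx$.

Let $q$ be obtained by clipping each entry of $p'$ to $[p-u,\,p+u]$. Then
$0\le q\le(1+1/H)p$ and $|q-p'|\le84Hx$. By \eqref{eq:sim},
$\|\nu^q_h-\nu^{p'}_h\|_1\le\rho:=84e\,HSN$, and by monotonicity
\[
\nu^{p-u}_h(s)-\rho\le\nu^{p'}_h(s)\le\nu^{p+u}_h(s)+\rho.
\]
The outer terms do not depend on $p'$. Consequently
\[
\sum_s\bigl(\omu_h(s)-\umu_h(s)\bigr)
\le\|\nu^{p+u}_h-\nu^p_h\|_1+\|\nu^{p-u}_h-\nu^p_h\|_1+2S\rho.
\]
By Cauchy--Schwarz, each row of $u$ sums to at most $8\sqrt{Sx}$. By
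\eqref{eq:sim} and Cauchy--Schwarz again, each of the two norms is at most
$8e\sum_{j,s,a}\mu_j(s,a)\sqrt{Sx_j(s,a)}\le8e\sqrt{HSN}$. Summing over $h$
proves the lemma.
\end{proof}

We also need two standard facts about visit counts, which are proved in
Appendix~\ref{app:good}.

\begin{lemma}\label{lem:good}
Each of the following holds with probability at least $1-\delta/3$:
\textup{(a)} $p\in\calP^k$ for all $k$;
\textup{(b)} $\sum_kN_k\le4HSA\iota^2$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:unknown}]
With probability at least $1-\delta$, both parts of Lemma~\ref{lem:good} hold,
and so does \eqref{eq:general} with $\delta/3$ in place of $\delta$. Since
$\log(3HSA^2/\delta)\le2\iota$, the first three terms of \eqref{eq:general} sum
to at most
\[
(2\iota/\theta+6\theta)(H^2\sqrt{SAK}+H^3\sqrt K)\le16H^3S\sqrt{AK}\,\iota.
\]
By Lemma~\ref{lem:gap} and Cauchy--Schwarz, the last term is at most
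\[
16e\,H^2\sqrt{HSK\textstyle\sum_kN_k}+168e\,H^3S^2\sum_kN_k
\le32e\,H^3S\sqrt{AK}\,\iota+672e\,H^4S^3A\,\iota^2.\qedhere
\]
\end{proof}

\section{Discussion and Future Work}

We have simplified the proofs of the two upper bounds of \citet{LM25} without
changing their rates. Their lower bound is a separate reduction to multi-task
bandits, which we have not revisited.

The feedback model enters our argument only through Lemma~\ref{lem:pair}. Any
estimator satisfying that inequality inherits both theorems. The term
$H^3\sqrt K$ comes only from the range of the bonus in Hoeffding's lemma. We
leave open whether it can be removed for the same algorithm when $SA<H^2$, and
whether a pairwise inequality of this kind is available under function
approximation.

\appendix

\section{The Good Event for Unknown Dynamics}\label{app:good}

\begin{proof}[Proof of Lemma~\ref{lem:good}]
(a) Bernstein's inequality \citep{BLM13} states that the average $\bar p$ of
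$n$ independent Bernoulli variables with mean $p$ satisfies
$|\bar p-p|\le\sqrt{2pt/n}+2t/(3n)$ with probability at least $1-2e^{-t}$. We
may generate the successive transitions out of each $(h,s,a)$ from an i.i.d.\
sequence drawn in advance. Take $t=2\iota$ and a union bound over $h,s,a,s'$
and $1\le n\le K$. The failure probability is at most
$2HS^2AKe^{-2\iota}\le\delta/3$.

Outside the failure event, every entry with a positive count $n^k_h(s,a)$
satisfies $|\bar p-p|\le2\sqrt{px}+4x/3$. It follows that
$(\sqrt p-\sqrt x)^2\le\bar p+7x/3$, so $\sqrt p\le\sqrt{\bar p}+3\sqrt x$.
Substituting back gives $|\bar p-p|\le2\sqrt{\bar px}+8x$, which implies
\eqref{eq:conf}. Entries with count zero satisfy \eqref{eq:conf} trivially.

(b) Let
\[
Y_k=\frac1H\sum_{h=1}^H\frac1{n^k_h(s^k_h,a^k_h)\vee1}\in[0,1],
\qquad\text{so that}\qquad N_k=H\iota\,\E_kY_k.
\]
The successive visits to a given $(h,s,a)$ contribute
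$1,1,\frac12,\frac13,\dots$ to $H\sum_kY_k$. Thus
$\sum_kY_k\le SA(2+\log K)\le SA\iota$. Since $e^{-y}\le1-y/2$ on $[0,1]$, we
have $\E_ke^{-Y_k}\le e^{-\E_kY_k/2}$, and so
$\exp\bigl(\sum_k(\E_kY_k/2-Y_k)\bigr)$ has mean at most $1$. By Markov's
inequality, with probability at least $1-\delta/3$,
\[
\sum_k\E_kY_k\le2\sum_kY_k+2\log\frac3\delta\le4SA\iota.
\]
Multiplying by $H\iota$ gives the claim.
\end{proof}

\end{document}
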